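\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newtheorem{claim}[example]{Claim}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{corollary}[example]{Corollary}

\newenvironment{pf}{\par\noindent\emph{Proof:}}{\hfill Q.E.D.\par\medskip}
\newenvironment{pfclaim}{\par\noindent\emph{Proof of Claim:}}{\hfill{\footnotesize\textsc{q.e.d.}}\par\medskip}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Wit}{\mathrm{Wit}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{On the Exact Extent of the Failure of the Finite Model Property in {\L}ukasiewicz and Product $\ALC$}
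\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuzzy $\ALC$ with general concept inclusions is known to lack the finite model property under {\L}ukasiewicz and Product semantics. We determine how far this failure goes. The \emph{spectrum} of a knowledge base in a class of models is the set of tuples of degrees that $n$ fixed concept names can take at a fixed individual. Under {\L}ukasiewicz semantics, two sets $F\subseteq S$ are the spectra of one knowledge base in finite and in witnessed models iff $F$ is the union of a computable sequence of rational polytopes and $S$ is effectively closed. Under Product semantics, with strict negation and with upper bounds allowed in concept assertions, we give a similar joint characterization of the spectra in finite, strongly witnessed, witnessed and arbitrary models. The four corresponding satisfiability problems are complete for $\Sigma^0_1$, $\Sigma^0_2$, $\Sigma^1_1$ and $\Sigma^1_1$. With one concept name, one role and one individual, a satisfiable knowledge base can force a degree to be non-computable under either semantics, and non-hyperarithmetical under Product semantics.
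\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Description Logics} (DLs)~\cite{Handbook} describe a domain by means of concepts and roles, which are constrained by a finite knowledge base (KB). Their fuzzy versions let concepts and roles hold to a degree in $[0,1]$, and their behaviour depends on the operations used to combine degrees. This paper deals with the logic $\ALC$ and the two families of operations in Table~\ref{tab:ops}.

\begin{table}[htbp]
\caption{{\L}ukasiewicz and Product operations}\label{tab:ops}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & {\L}ukasiewicz & Product\\
\hline\hline
$\alpha\otimes\beta$ & $\max\{\alpha+\beta-1,0\}$ & $\alpha\beta$\\
$\alpha\oplus\beta$ & $\min\{\alpha+\beta,1\}$ & $\alpha+\beta-\alpha\beta$\\
$\ominus\alpha$ & $1-\alpha$ & $1$ if $\alpha=0$, otherwise $0$\\
$\alpha\Rightarrow\beta$ & $\min\{1-\alpha+\beta,1\}$ & $1$ if $\alpha\le\beta$, otherwise $\beta/\alpha$\\
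\hline
\end{tabular}
\end{center}
\end{table}

Classical $\ALC$ has the Finite Model Property (FMP). Bobillo, Bou and Straccia~\cite{BBS} proved that it is lost under both families once general concept inclusions (GCIs) are admitted. They gave a KB without finite models which has a model where all the relevant suprema and infima are attained. Such models are called witnessed in~\cite{BBS}. Later work calls them \emph{strongly witnessed}, and requires of \emph{witnessed} models only that the values of quantified concepts be attained (see~\cite{CS}). We follow the later usage.

This example was followed by a series of undecidability theorems. Baader and Pe\~naloza~\cite{BP1,BP2,BP3} treated variants of Product $\ALC$ with involutive negation or with an implication constructor, and Cerami and Straccia~\cite{CS} treated {\L}ukasiewicz $\ALC$. Borgwardt, Distel and Pe\~naloza~\cite{BDP} classified most fuzzy DLs with GCIs as decidable or undecidable. Undecidability was also proved for models that need not be witnessed, when the t-norm starts with the {\L}ukasiewicz one~\cite{BoP}, and for {\L}ukasiewicz $\mathcal{EL}$~\cite{BCP}. Vidal~\cite{Vidal} showed that the global modal {\L}ukasiewicz and Product logics are undecidable, also over finite models, and are not recursively axiomatizable. These results give lower bounds at the level of the halting problem. They do not describe what a KB can require of its infinite models, or how this relates to what it requires of its finite ones.

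Our aim is to give such a description, for exactly the language of~\cite{BBS}. Fix an individual $a$ and concept names $A_1,\dots,A_n$. Let $\Fin(\KB)$, $\SW(\KB)$, $\Wit(\KB)$ and $\All(\KB)$ be the sets of values of $(A_1(a),\dots,A_n(a))$ in the finite, strongly witnessed, witnessed and arbitrary models of $\KB$. We call them the \emph{spectra} of $\KB$. The main result of~\cite{BBS} says that the first can be empty when the second is not. Theorems~\ref{thm:Luk} and~\ref{thm:Prod} determine all the quadruples of spectra that occur. Each spectrum has the form given in Table~\ref{tab:results}, and \emph{every} increasing chain of four sets of these forms comes from a single KB. For $n\ge1$ this KB needs only one role and no concept names besides $A_1,\dots,A_n$ (Theorem~\ref{thm:vocab}).

\begin{table}[htbp]
\caption{The possible spectra}\label{tab:results}
\begin{center}
\begin{tabular}{|l|p{4.6cm}|p{4.9cm}|}
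\hline
 & {\L}ukasiewicz & Product\\
\hline\hline
$\Fin$ & union of a computable sequence of rational polytopes & union of a computable sequence of semialgebraic sets over $\mathbb{Q}$\\
\hline
$\SW$ & $\Pi^0_1$ & $\Sigma^0_2$\\
\hline
$\Wit$ & equal to $\SW$ & $\Sigma^1_1$\\
\hline
$\All$ & equal to $\SW$ & union of a uniformly $\Sigma^1_1$ sequence of closed sets\\
\hline
\end{tabular}
\end{center}
\end{table}

It follows that, in the vocabulary of the original counterexample, a satisfiable KB may lack not only finite models but any model with computable degrees. Under Product semantics it may even lack models with hyperarithmetical degrees. There, satisfiability is $\Sigma^0_2$-complete in strongly witnessed models, and $\Sigma^1_1$-complete in witnessed and in arbitrary models. To our knowledge, the characterizations and these consequences are new.

Several tools come from earlier work. The axioms that pass a degree to a successor, and the sequence of degrees that we use for counting, are those of~\cite{BBS}. Lemma~\ref{lem:compact}(1) is the usual ultrapower argument of continuous model theory~\cite{CK}, and its {\L}ukasiewicz case is essentially H\'ajek's theorem on witnessed models~\cite{H07}. The concept that excludes witnessed models is also H\'ajek's~\cite{H05}. The Archimedean property of the product was used by H\'ajek~\cite{H01} and Montagna~\cite{Montagna} to prove that first-order Product logic is not arithmetical. The link between $\Sigma^1_1$ and recurrence in nondeterministic computations is classical~\cite{Harel}.

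Section~\ref{sec:ALC} fixes the logics and the classes of sets. Section~\ref{sec:main} proves the two characterizations. Section~\ref{sec:discussion} reduces the vocabulary and draws consequences for reasoning.

\section{Fuzzy $\ALC$ and its Spectra}\label{sec:ALC}

\paragraph{\textsc{Syntax}}
We start from countable sets of concept names, role names and individual names. With $A$ a concept name and $R$ a role name, concepts are given by
\[
C,D\ \to\ \top\mid\bot\mid A\mid C\sqcap D\mid C\sqcup D\mid\neg C\mid\forall R.C\mid\exists R.C .
\]
A KB is a finite set of concept assertions $\langle b:C\ge\alpha\rangle$ and $\langle b:C\le\alpha\rangle$, role assertions $\langle(b,c):R\ge\alpha\rangle$, and GCIs $\langle C\sqsubseteq D\ge\alpha\rangle$, with $\alpha\in[0,1]$ rational. We omit the degree of a GCI when it is $1$. The expressions $C\equiv D$ and $\langle b:C=\alpha\rangle$ stand for the evident pairs of axioms.

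\begin{example}\label{ex:K2}
The counterexample $\KB_2$ of~\cite{BBS} consists of
\[
\langle a:A=\tfrac12\rangle,\quad \top\sqsubseteq\exists R.\top,\quad \forall R.A\equiv\exists R.A,\quad A\equiv(\forall R.A)\sqcap(\forall R.A).
\]
\end{example}

\paragraph{\textsc{Semantics}}
An interpretation $\I$ has a nonempty domain $\Delta^\I$, functions $A^\I\colon\Delta^\I\to[0,1]$ and $R^\I\colon\Delta^\I\times\Delta^\I\to[0,1]$, and elements $b^\I\in\Delta^\I$. The constructors $\top,\bot,\sqcap,\sqcup,\neg$ are evaluated pointwise by $1,0,\otimes,\oplus,\ominus$, and
\begin{align*}
(\exists R.C)^\I(x)&=\sup\nolimits_y\,\bigl(R^\I(x,y)\otimes C^\I(y)\bigr),\\
(\forall R.C)^\I(x)&=\inf\nolimits_y\,\bigl(R^\I(x,y)\Rightarrow C^\I(y)\bigr),\\
(C\sqsubseteq D)^\I&=\inf\nolimits_y\,\bigl(C^\I(y)\Rightarrow D^\I(y)\bigr).
\end{align*}
It is a \emph{model} of a KB if the values $C^\I(b^\I)$, $R^\I(b^\I,c^\I)$ and $(C\sqsubseteq D)^\I$ obey the bounds in the axioms. We have $\alpha\otimes\beta\le\gamma$ iff $\alpha\le(\beta\Rightarrow\gamma)$. So $\langle C\sqsubseteq D\ge\alpha\rangle$ says that $\alpha\otimes C^\I(y)\le D^\I(y)$ for all $y$.

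An interpretation is \emph{witnessed} if the first two extrema above are attained for all $R$, $C$ and $x$. It is \emph{strongly witnessed} if moreover the third is attained for all $C$ and $D$. Finite interpretations are strongly witnessed.

When we define an interpretation, the concept and role names that we do not mention are constantly $0$, and the individual names that we do not mention are interpreted arbitrarily. We call $\I$ \emph{functional} if a fixed role $R$ is interpreted as the characteristic function of the graph of a map $g\colon\Delta^\I\to\Delta^\I$, and the other roles are $0$. Then $(\exists R.C)^\I(x)=(\forall R.C)^\I(x)=C^\I(g(x))$, and $\I$ is witnessed.

\paragraph{\textsc{Spectra}}
Fix $n\ge0$, distinct concept names $A_1,\dots,A_n$ and an individual name $a$. The \emph{profile} of $\I$ is the point $(A_1^\I(a^\I),\dots,A_n^\I(a^\I))$ of $[0,1]^n$. The spectra
\[
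\Fin(\KB)\subseteq\SW(\KB)\subseteq\Wit(\KB)\subseteq\All(\KB)
\]
are the sets of profiles of the finite, strongly witnessed, witnessed and arbitrary models of $\KB$. For $n=0$ the cube is a single point, and a spectrum just records satisfiability. For $n=1$ and $A_1=A$, the theorems of~\cite{BBS} read $\Fin(\KB_2)=\emptyset$ and $\SW(\KB_2)=\{\frac12\}$.

We write $\Gamma(\KB)$ for the finite set consisting of $A_1,\dots,A_n$ and all subconcepts of concepts in $\KB$. We always count $a$ among the individual names of $\KB$.

\paragraph{\textsc{Classes of sets}}
A \emph{basic set} is a subset of $[0,1]^n$ given by a finite list of inequalities $p\ge0$, where the $p$ are polynomials with integer coefficients. A subset of $[0,1]^n$ is
\begin{itemize}
\item \emph{effectively semialgebraic} if it is the union of a computable sequence of basic sets, and \emph{effectively polyhedral} if the polynomials can be taken of degree at most $1$;
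\item $\Pi^0_1$, or \emph{effectively closed}, if it is $[0,1]^n\setminus\bigcup_m O_m$ for a computable sequence in which each $O_m$ is empty or an open box with rational endpoints;
\item $\Sigma^0_2$ if it is the union of a uniformly $\Pi^0_1$ sequence;
\item $\Sigma^1_1$ if it is defined by a formula $\exists f\in\N^\N\,\varphi$ with $\varphi$ arithmetical.
\end{itemize}
Here a sequence is \emph{uniformly} in a class if indices for its members can be computed. See~\cite{Weihrauch,Moschovakis} for background. We shall use two classical results.

The first is Tarski's effective quantifier elimination for the ordered field of reals~\cite{Tarski}. Since $p>0$ iff $mp-1\ge0$ for some $m\in\N$, it shows that each subset of $[0,1]^n$ definable in that field without parameters is effectively semialgebraic, uniformly in its definition.

The second is Kleene's normal form for $\Sigma^1_1$ sets (see~\cite{Moschovakis}). For a sequence $d=(d_1,d_2,\dots)$ in $\{0,1\}^n$ put $\val(d)=\sum_m2^{-m}d_m$. This is a computable map onto $[0,1]^n$. So for each uniformly $\Sigma^1_1$ sequence $(Z_k)$ one can effectively find a decidable predicate $\Theta$ such that
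\begin{equation}\label{eq:Kleene}
\val(d)\in Z_k\quad\text{iff}\quad\exists f\ \forall m\ge1\ \Theta(k,d_1,\dots,d_m,f_1,\dots,f_m),
\end{equation}
where $f$ ranges over sequences of natural numbers.

\section{Finite and Infinite Models in Fuzzy $\ALC$}\label{sec:main}

We begin with tools common to both logics: two restrictions on spectra, and a way of writing programs as KBs. Then we settle the {\L}ukasiewicz case, and after it the Product case. All the restrictions proved in this section are uniform, in the sense that an index of the set can be computed from the KB.

\begin{lemma}\label{lem:fin}
$\Fin(\KB)$ is effectively polyhedral under {\L}ukasiewicz semantics, and effectively semialgebraic under Product semantics.
\end{lemma}

\begin{pf}
Enumerate the finite domains together with the interpretations in them of the individual names of $\KB$. For each choice, treat the degrees of the relevant concept and role names as real unknowns. Under Product semantics, being a model is a first-order condition in the ordered field of reals, and Tarski's theorem applies. Under {\L}ukasiewicz semantics, it is a finite system of non-strict inequalities between terms built from $\min$, $\max$ and rational affine functions. Splitting each binary $\min$ and $\max$ into two non-strict cases gives a finite union of rational polytopes. Their projections are rational polytopes, computed by Fourier--Motzkin elimination.
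\end{pf}

For rational $0<\varepsilon\le1$ let $V_\varepsilon=\{0\}\cup[\varepsilon,1]$. An interpretation is \emph{$V$-valued} if all concept names and role names take their values in $V$.

\begin{lemma}\label{lem:compact}
Let $V=[0,1]$ under {\L}ukasiewicz semantics, and $V=V_\varepsilon$ under Product semantics.
\begin{enumerate}
\item For every $V$-valued model of $\KB$ there is a strongly witnessed $V$-valued model of $\KB$ with the same profile.
\item The set of profiles of $V$-valued models of $\KB$ is $\Pi^0_1$, uniformly in $\KB$ and $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{pf}
Put $V_C=[0,1]$ in the {\L}ukasiewicz case and $V_C=V_{\varepsilon^{|C|}}$ in the Product case, where $|C|$ is the length of $C$. By induction, $C$ takes its values in $V_C$ in every $V$-valued interpretation. For universal restrictions in the Product case, use $(\alpha\Rightarrow0)\in\{0,1\}$ and $(\alpha\Rightarrow\beta)\ge\beta$. The sets $V_C$ are compact. The four operations are continuous when their arguments are restricted to such sets, since in the Product case $0$ is isolated in them.

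(1) Let $\I$ be the given model, and let $\lim$ denote the limit along a fixed nonprincipal ultrafilter on $\N$. Define $\J$ on the set of sequences $\bar x=(x_i)$ in $\Delta^\I$ by
\[
A^\J(\bar x)=\lim A^\I(x_i),\qquad R^\J(\bar x,\bar y)=\lim R^\I(x_i,y_i),
\]
and interpret individuals by the corresponding constant sequences. We show by induction that $C^\J(\bar x)=\lim C^\I(x_i)$. The connectives are handled by continuity. For $\exists R.C$ and any $\bar y$,
\[
R^\J(\bar x,\bar y)\otimes C^\J(\bar y)=\lim\bigl(R^\I(x_i,y_i)\otimes C^\I(y_i)\bigr)\le\lim(\exists R.C)^\I(x_i).
\]
Equality holds if each $y_i$ comes within $2^{-i}$ of the supremum at $x_i$. So the supremum in $\J$ has the stated value and is attained. The case of $\forall R.C$ is dual. The same argument shows that $(C\sqsubseteq D)^\J$ equals $(C\sqsubseteq D)^\I$ and is attained. Hence $\J$ is as required.

(2) Let $\Omega$ be the set of words formed by an individual name of $\KB$ followed by finitely many quantified concepts from $\Gamma(\KB)$. Take unknowns $u_{C,x}\in V_C$ and $r_{R,x,y}\in V$, for $C\in\Gamma(\KB)$, $R$ in $\KB$ and $x,y\in\Omega$. Impose the following conditions:
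\begin{itemize}
\item $u_{C\sqcap D,x}=u_{C,x}\otimes u_{D,x}$, and the analogous equations for $\sqcup,\neg,\top,\bot$;
\item $u_{C,x}\ge r_{R,x,y}\otimes u_{D,y}$ if $C=\exists R.D$, and $u_{C,x}\le(r_{R,x,y}\Rightarrow u_{D,y})$ if $C=\forall R.D$, in both cases with equality when $y$ is the word $xC$;
\item the bounds on $u_{C,b}$ and $r_{R,b,c}$ stated by the assertions, and $\alpha\otimes u_{C,x}\le u_{D,x}$ for each GCI $\langle C\sqsubseteq D\ge\alpha\rangle$.
\end{itemize}
A solution defines a $V$-valued model on $\Omega$ in which $C$ has the value $u_{C,x}$ at $x$. Conversely, take a $V$-valued model, which by (1) may be assumed witnessed. Map $\Omega$ into it, sending each individual name to its interpretation and $xC$ to a witness for $C$ at the image of $x$. Pulling back the degrees gives a solution.

Enumerate the conditions effectively. Let $P_m$ be the set of values of $(u_{A_1,a},\dots,u_{A_n,a})$ in solutions of the first $m$ conditions. Every condition is closed and semialgebraic, so $P_m$ is compact and semialgebraic. By compactness of the space of all assignments, the set of profiles is $\bigcap_mP_m$. By Tarski's theorem we can list the open rational boxes that miss some $P_m$, and they cover exactly the complement of this intersection.
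\end{pf}

\paragraph{\textsc{Programs}}
A \emph{program} $P$ has finitely many states, with an initial state $q_0$, finitely many \emph{registers}, and finitely many transitions. The registers are concept names, and they include $A_1,\dots,A_n$ and a further name $H$. A transition $\delta=(q,\varphi,q')$ leads from $q$ to $q'$. Its \emph{guard} $\varphi$ is a finite set of inequalities $s\le t$ between terms built by $\otimes,\oplus,\ominus$ from $0$, $1$ and the symbols $X$ and $X'$, for $X$ a register. These symbols denote the current and the next value of $X$. An equation stands for two inequalities. When we describe a guard without mentioning $X'$, it is understood to contain $X'=X$. In particular all our guards contain $H'=H$.

A \emph{run on} $\xi\in[0,1]^n$ is an infinite sequence $(\delta_i,v_i)_{i\ge0}$ with the following properties. The $\delta_i$ are consecutive transitions starting from $q_0$. Each $v_i$ maps the registers to $[0,1]$, with $v_0(A_j)=\xi_j$ and $v_0(H)=\frac12$. Finally, $(v_i,v_{i+1})$ satisfies the guard of $\delta_i$.

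Take a new concept name $T_\delta$ for each transition. For a state $q$, let $Q_q$ be the negation of the conjunction of all $\neg T_\delta$ with $\delta$ leaving $q$; the empty conjunction is $\top$. For a term $s$, let $C_s$ be the concept obtained by reading $X'$ as $\exists R.X$ and $0,1,\otimes,\oplus,\ominus$ as $\bot,\top,\sqcap,\sqcup,\neg$. The KB $\KB_P$ has the following axioms, for all registers $X$, all transitions $\delta=(q,\varphi,q')$ and all inequalities $s\le t$ in $\varphi$:
\begin{enumerate}
\item[(K1)] $\langle a:H=\frac12\rangle$ and $\langle a:Q_{q_0}\ge1\rangle$,
\item[(K2)] $\top\sqsubseteq\exists R.\top$,
\item[(K3)] $\forall R.X\equiv\exists R.X$,
\item[(K4)] $T_\delta\sqsubseteq T_\delta\sqcap T_\delta$,
\item[(K5)] $T_\delta\sqsubseteq\forall R.Q_{q'}$,
\item[(K6)] $T_\delta\sqcap C_s\sqsubseteq C_t$.
\end{enumerate}
A \emph{path} in a model $\I$ of $\KB_P$ is a finite or infinite sequence $(\delta_i,x_i)$ such that $x_0=a^\I$, the $\delta_i$ are consecutive transitions starting from $q_0$, and $T_{\delta_i}^\I(x_i)=1$. Along a path we write
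\[
v_i(X)=X^\I(x_i),\qquad v'_i(X)=(\exists R.X)^\I(x_i).
\]
The \emph{error} at step $i$ is $\max_X|v_{i+1}(X)-v'_i(X)|$.

\begin{lemma}\label{lem:runs}
The following hold under both semantics.
\begin{enumerate}
\item A run on $\xi$ yields a functional model of $\KB_P$ with profile $\xi$, in which the names take only the values $0$, $1$ and those occurring in the run. If the run is eventually constant, the model can be taken finite.
\item Every model of $\KB_P$ has a path $(\delta_0,x_0)$. Along any path, $(v_i,v'_i)$ satisfies the guard of $\delta_i$.
\item A finite path can be extended by one step with arbitrarily small error, and with error $0$ if the model is witnessed. So in a witnessed model every path $(\delta_0,x_0)$ extends to a path for which $(\delta_i,v_i)$ is a run on the profile.
\end{enumerate}
\end{lemma}

\begin{pf}
(1) Use the domain $\N$, with $a^\I=0$ and the successor map. Put $X^\I(i)=v_i(X)$, and let $T_\delta^\I(i)$ be $1$ if $\delta=\delta_i$ and $0$ otherwise. Then (K1)--(K6) follow from the definition of a run. If the run is constant from $i_0$ on, keep only $0,\dots,i_0$ and map $i_0$ to itself.

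(2) By (K4) each $T_\delta$ takes only the values $0$ and $1$. Hence $Q_q$ is the Boolean disjunction of the $T_\delta$ with $\delta$ leaving $q$. Now apply (K1) and (K6).

(3) Let the path end at index $i$, and let $0<\theta<1$. By (K2) there is $y$ with $r=R^\I(x_i,y)\ge1-\theta$. In a witnessed model we can have $r=1$. By (K3),
\[
r\otimes X^\I(y)\le v'_i(X)\qquad\text{and}\qquad r\otimes v'_i(X)\le X^\I(y).
\]
Both t-norms satisfy $r\otimes t\ge t-(1-r)$, so $|X^\I(y)-v'_i(X)|\le1-r$. If $\delta_i$ enters $q'$, then $Q_{q'}^\I(y)\ge r>0$ by (K5). Thus $T_\delta^\I(y)=1$ for some $\delta$ leaving $q'$, and $(\delta,y)$ extends the path.
\end{pf}

We shall use two kinds of work registers. A \emph{counter} $N$ represents $j\in\N$ by the degree $\gamma_j$, where $\gamma_0=\frac12$ and $\gamma_{j+1}$ is the unique solution of $t\otimes t=\gamma_j$. Thus $\gamma_j=1-2^{-j-1}$ under {\L}ukasiewicz semantics and $\gamma_j=2^{-2^{-j}}$ under Product semantics. These are the degrees forced by Example~\ref{ex:K2}. A \emph{real register} $X,Y,Z$ represents $t\in[0,1]$ by the degree $(1+t)/2$. Both encodings stay inside $[\frac12,1]$, which will matter for strongly witnessed models.

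\begin{table}[htbp]
\caption{Instructions and their guards}\label{tab:instr}
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
instruction & {\L}ukasiewicz & Product\\
\hline\hline
$N:=0$ & \multicolumn{2}{c|}{$N'=H$}\\
$N:=N+1$ & \multicolumn{2}{c|}{$N'\otimes N'=N$}\\
$N:=N-1$ & \multicolumn{2}{c|}{$N'=N\otimes N,\ \ H\le N'$}\\
check $N=0$ & \multicolumn{2}{c|}{$N=H$}\\
\hline
$X:=0$ & \multicolumn{2}{c|}{$X'=H$}\\
$X:=1$ & \multicolumn{2}{c|}{$X'=1$}\\
check $Y\le Z$ & \multicolumn{2}{c|}{$Y\le Z$}\\
\hline
$X:=A_j$ & $X'\otimes X'=A_j,\ H\le X'$ & $X'=H\oplus A_j$\\
\hline
$X:=(Y+Z)/2$ & $X'\otimes X'=Y\otimes Z,$ & $Y\otimes U'=Z,$\\
 & $H\le X'$ & $X'=Y\otimes(H\oplus U')$\\
\hline
$X:=Y\oplus Z$ & not used & $H\oplus X'=Y\oplus Z$\\
\hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab:instr} lists instructions on the represented numbers, together with guards that implement them when $H=\frac12$. The registers $A_j$ are not encoded. A failed check, or a decrement of zero, cannot be executed. Only the last two Product entries need comment. The average uses a scratch register $U$ and two parallel transitions, the one displayed and the one with $Y$ and $Z$ exchanged. The displayed one is enabled iff $Z\le Y$, and it gives $U'=Z/Y\in[\frac12,1]$ and $X'=Y(1+U')/2=(Y+Z)/2$. In the last entry, if $Y$ and $Z$ represent $y$ and $z$, the guard says $(1-X')/2=(1-y)(1-z)/4$. This means that $X'$ represents $y\oplus z$.

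In all our programs, each transition leaving $q_0$ sets every counter and every real register to represent $0$, and no transition enters $q_0$. Counter machines compute all computable functions~\cite{Minsky}, so programs may call total computable functions as subroutines.

\begin{lemma}\label{lem:test}
There is a subroutine which receives in a counter the code of a basic set, given by polynomials of degree at most $1$ in the {\L}ukasiewicz case, and can reach its exit iff the value $\xi$ of $(A_1,\dots,A_n)$ lies in that set. It has no infinite computations, changes only its own work registers, writes only degrees in $[\frac12,1]$, and does not use $\ominus$.
\end{lemma}

\begin{pf}
The inequalities $p(\xi)\ge0$ are tested in turn. Call \emph{atoms} the numbers $0,1,\xi_1,\dots,\xi_n$ and, in the Product case, all the numbers $\xi_{j_1}\oplus\dots\oplus\xi_{j_l}$. Then $p(\xi)$ is an integer combination of atoms, computable from $p$. In the Product case, expand $p$ in the variables $1-\xi_j$ and use
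\[
(1-\xi_{j_1})\cdots(1-\xi_{j_l})=1-(\xi_{j_1}\oplus\dots\oplus\xi_{j_l}).
\]
By moving terms, repeating atoms and padding with zeros, the inequality becomes $u_1+\dots+u_L\le w_1+\dots+w_L$ with atoms on both sides. The counters compute descriptions of these atoms. Each atom can be loaded into a real register, and multiplied by $2^{-i}$ by averaging it $i$ times with $0$. The recursion $s_0=0$, $s_{i+1}=(s_i+2^{-i}u_{i+1})/2$ gives $s_L=2^{-L}(u_1+\dots+u_L)$. We do the same for the other side and compare the results. A fixed number of registers suffices. If $n=0$, then $p$ is an integer and no real registers are needed.
\end{pf}

A program can also \emph{verify that $\xi\notin O$} for an open rational box $O=\prod_j(\alpha_j,\beta_j)$. It chooses nondeterministically one of the inequalities $\xi_j\le\alpha_j$ and $\xi_j\ge\beta_j$, and tests it. If $O$ is empty, there is nothing to do.

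\paragraph{\textsc{The {\L}ukasiewicz case}}
We can now prove the first characterization.

\begin{theorem}[{\L}ukasiewicz Case]\label{thm:Luk}
Every KB satisfies $\SW(\KB)=\Wit(\KB)=\All(\KB)$. For $F\subseteq S\subseteq[0,1]^n$, the following are equivalent:
\begin{enumerate}
\item there is a KB $\KB$ with $\Fin(\KB)=F$ and $\SW(\KB)=S$;
\item $F$ is effectively polyhedral and $S$ is $\Pi^0_1$.
\end{enumerate}
One can pass effectively from $\KB$ to indices of the sets, and back.
\end{theorem}

\begin{pf}
The first statement and the implication from (1) to (2) are given by Lemmas~\ref{lem:fin} and~\ref{lem:compact}.

Assume (2), and write $F=\bigcup_mF_m$ and $S=[0,1]^n\setminus\bigcup_mO_m$ as in the definitions. Let $P$ work in stages $m=0,1,\dots$, keeping $m$ in a counter. At stage $m$ it verifies that $\xi\notin O_m$. Then it either goes on to stage $m+1$, or tests that $\xi\in F_m$ and \emph{idles}, that is, enters a state whose only transition is a loop that changes nothing.

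If $\xi\in S$, there is a run through all the stages, so $\xi\in\Wit(\KB_P)$. If $\xi\in F_m$, then also $\xi\in S$, so there is a run that idles after stage $m$. Thus $\xi\in\Fin(\KB_P)$.

Conversely, a witnessed model with profile $\xi$ yields a run on $\xi$ by Lemma~\ref{lem:runs}(3). If this run idles, then $\xi\in F\subseteq S$. Otherwise it passes all the stages, so $\xi\in S$. In that case the stage counter takes all the values $\gamma_m$, and the model is infinite.
\end{pf}

\paragraph{\textsc{The Product case}}
For the rest of this section the semantics is the Product one. The three classes of possibly infinite models now behave differently, and we consider the strongly witnessed ones first.

\begin{proposition}\label{prop:gap}
Let $\I$ be a strongly witnessed model of $\KB$. For each concept $C$, the nonzero values of $C^\I$ are bounded away from $0$. Moreover, for some $\varepsilon$ there is a $V_\varepsilon$-valued model of $\KB$ with the same profile as $\I$.
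\end{proposition}

\begin{pf}
The degree $(\neg\neg C)^\I(x)\Rightarrow C^\I(x)$ is $1$ if $C^\I(x)=0$, and is $C^\I(x)$ otherwise. Its infimum over $x$ is attained, hence positive. This proves the first statement.

Choose $\varepsilon$ such that all $C\in\Gamma(\KB)$ take values in $V_\varepsilon$. Obtain $\J$ from $\I$ by raising to $\varepsilon$ every role degree in $(0,\varepsilon)$, and by setting the concept names outside $\Gamma(\KB)$ to $0$. We check by induction that $C^\J=C^\I$ for $C\in\Gamma(\KB)$. Only the quantifiers matter. Let $(x,y)$ be a pair whose $R$-degree was raised. If $C^\I(y)=0$, the contribution of $y$ to $\exists R.C$ or $\forall R.C$ at $x$ is $0$, before and after the change. Otherwise $C^\I(y)\ge\varepsilon$. Then the contribution to $\forall R.C$ is $1$, before and after. If $\exists R.C\in\Gamma(\KB)$, then $(\exists R.C)^\I(x)$ is positive and hence at least $\varepsilon$, while the new contribution is at most $\varepsilon$. So no value changes. Role assertions are lower bounds, and therefore $\J$ is a model.
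\end{pf}

\begin{corollary}\label{cor:sw}
$\SW(\KB)$ is the union, over $k\ge1$, of the sets of profiles of $V_{1/k}$-valued models of $\KB$. In particular it is $\Sigma^0_2$.
\end{corollary}

\begin{pf}
Combine Proposition~\ref{prop:gap} with Lemma~\ref{lem:compact}.
\end{pf}

\begin{proposition}\label{prop:all}
$\Wit(\KB)$ is $\Sigma^1_1$, and $\All(\KB)$ is the union of a uniformly $\Sigma^1_1$ sequence of closed sets.
\end{proposition}

\begin{pf}
For $k\ge1$, let $G_k$ be the set of profiles of those models $\I$ in which $C^\I(b^\I)\in V_{1/k}$ for all $C\in\Gamma(\KB)$ and all individual names $b$ of $\KB$. There are finitely many such pairs $(C,b)$, so $\All(\KB)=\bigcup_kG_k$.

Every model has a countable submodel in which all concepts keep their values. To get it, start from the named elements and repeatedly add, for each element and each quantified concept, a sequence of elements approaching the extremum, or a witness if there is one. By duplicating elements we may take the domain to be $\N$. An interpretation on $\N$, together with the values of all concepts, can be coded by an element of $\N^\N$. The semantic clauses, the axioms, witnessing, the condition defining $G_k$, and having a given profile are all arithmetical in the code. Hence $\Wit(\KB)$ is $\Sigma^1_1$ and $(G_k)$ is uniformly $\Sigma^1_1$.

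It remains to prove that $G_k$ is closed. Let $\I_m$ be models as in its definition whose profiles converge to $\xi$. Put $t_m(C,b)=C^{\I_m}(b^{\I_m})$. After passing to a subsequence, each $t_m(C,b)$ converges to some $t(C,b)\in V_{1/k}$, and $t_m(C,b)=0$ iff $t(C,b)=0$. So there are $\lambda_m\in(0,1]$ with $\lambda_m\to1$ such that, for all the pairs $(C,b)$,
\begin{equation}\label{eq:lambda}
\lambda_m\,t_m(C,b)\le t(C,b)\qquad\text{and}\qquad\lambda_m\,t(C,b)\le t_m(C,b).
\end{equation}
Let $\J$ be the disjoint union of the $\I_m$, together with a new element $b^\J$ for each individual name $b$ of $\KB$. For concept names $A\in\Gamma(\KB)$ and for $y\in\Delta^{\I_m}$, put
\[
A^\J(b^\J)=t(A,b),\qquad R^\J(b^\J,y)=\lambda_mR^{\I_m}(b^{\I_m},y).
\]
Let $R^\J(b^\J,c^\J)$ be the largest $\alpha$ with $\langle(b,c):R\ge\alpha\rangle\in\KB$, or $0$ if there is none. All other new role degrees are $0$. Thus concepts keep their values on each $\Delta^{\I_m}$.

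\begin{claim}
$C^\J(b^\J)=t(C,b)$ for all $C\in\Gamma(\KB)$ and all individual names $b$ of $\KB$.
\end{claim}

\begin{pfclaim}
We use induction on $C$. The connectives are continuous on $V_{1/k}$, so let $C$ be quantified. Write $s_m=t_m(C,b)$ and $s=t(C,b)$.

Let $C=\exists R.D$. The supremum of the contributions from $\Delta^{\I_m}$ is $\lambda_ms_m$. By~\eqref{eq:lambda} this is at most $s$, and it tends to $s$. For a new element $c^\J$, with $\alpha=R^\J(b^\J,c^\J)$, we have $\alpha\,t_m(D,c)\le s_m$ for all $m$. So its contribution $\alpha\,t(D,c)$ is at most $s$.

Let $C=\forall R.D$. For $y\in\Delta^{\I_m}$, \eqref{eq:lambda} gives
\[
s\,R^\J(b^\J,y)\le s_mR^{\I_m}(b^{\I_m},y)\le D^\J(y).
\]
For $c^\J$ and $\alpha$ as before, $s_m\alpha\le t_m(D,c)$ gives $s\alpha\le t(D,c)$. Hence $C^\J(b^\J)\ge s$. On the other hand, $(\lambda r\Rightarrow\beta)\le(r\Rightarrow\beta)/\lambda$ for $0<\lambda\le1$. Taking the infimum over $\Delta^{\I_m}$ gives $C^\J(b^\J)\le s_m/\lambda_m$, which tends to $s$.
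\end{pfclaim}

At the new elements, the concept assertions and the GCIs are now limits of non-strict inequalities that hold in the $\I_m$. The role assertions hold by construction. So $\J$ is a model showing that $\xi\in G_k$.
\end{pf}

There are no other restrictions on the four spectra.

\begin{theorem}[Product Case]\label{thm:Prod}
For $F\subseteq S\subseteq W\subseteq G\subseteq[0,1]^n$, the following are equivalent:
\begin{enumerate}
\item there is a KB $\KB$ with $\Fin(\KB)=F$, $\SW(\KB)=S$, $\Wit(\KB)=W$ and $\All(\KB)=G$;
\item $F$ is effectively semialgebraic, $S$ is $\Sigma^0_2$, $W$ is $\Sigma^1_1$, and $G$ is the union of a uniformly $\Sigma^1_1$ sequence of closed sets.
\end{enumerate}
One can pass effectively from $\KB$ to indices for the descriptions in (2), and back.
\end{theorem}

\begin{pf}
Lemma~\ref{lem:fin}, Corollary~\ref{cor:sw} and Proposition~\ref{prop:all} show that (1) implies (2). Assume (2), and write accordingly
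\[
F=\bigcup_kF_k,\qquad S=\bigcup_k\Bigl([0,1]^n\setminus\bigcup_mO_{k,m}\Bigr),\qquad G=\bigcup_kG_k .
\]
We build a program $P$ with three branches, which share no state except $q_0$. Branch $h$ is entered by a single transition $\delta^{(h)}$. A model $\I$ of $\KB_P$ \emph{starts in branch $h$} if $T_{\delta^{(h)}}^\I(a^\I)=1$. By Lemma~\ref{lem:runs}(2), every model starts in at least one branch. The program has one more register $E$. Note that $\ominus E\le0$ means $E>0$, and that in a run the guard $E=H\otimes E'$ doubles $E$.

\medskip\noindent\emph{The first branch.}
The guard of $\delta^{(1)}$ contains $\ominus E\le0$. The branch then guesses a number $k$ by a loop that increments a counter and whose guard also contains $E=H\otimes E'$. After leaving the loop it makes a choice. Either it tests that $\xi\in F_k$ and idles, or it verifies that $\xi\notin O_{k,m}$ for $m=0,1,\dots$ in turn, keeping $m$ in a counter.

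\begin{claim}\label{cl:first}
\begin{enumerate}
\item Every $\xi\in F$ has an eventually constant run in the first branch. Every $\xi\in S$ has a run in this branch with all its values in some $V_\varepsilon$.
\item If a model of $\KB_P$ starts in the first branch, its profile is in $S$. If the model is also finite, its profile is in $F$.
\end{enumerate}
\end{claim}

\begin{pfclaim}
(1) Take a suitable $k$. Start with $E=2^{-k}$ and with the value $\frac12$ in all other registers except the $A_j$. Guess $k$ and make the appropriate choices. Every value in the resulting run is a coordinate of $\xi$ or lies in $[2^{-k-1},1]$.

(2) In any run in this branch the guessing loop is left, because it doubles a positive degree. So a run on $\xi$ either idles, and then $\xi\in F\subseteq S$, or gives a counter infinitely many values, and then $\xi\in S$. By Lemma~\ref{lem:runs}(3), this settles the case of finite models.

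For an arbitrary model it suffices to show that some run on its profile exists in this branch. For each $l\ge1$ take an infinite path beginning with $\delta^{(1)}$ whose errors are all at most $1/l$. The associated sequences $(\delta_i,v_i)_{i\ge0}$ lie in a compact metrizable product space, so a subsequence converges. Along it, $v_0$ is constant, each $\delta_i$ is eventually constant, and $v'_i$ has the same limit as $v_{i+1}$. The only occurrence of $\ominus$ in the branch is applied to $v_0(E)$. All other inequalities in the guards compare continuous functions, and so pass to the limit. Hence the limit is a run.
\end{pfclaim}

\noindent\emph{The second and third branches.}
Each of these is built from a uniformly $\Sigma^1_1$ sequence $(Z_k)$. We take $Z_k=W\cap G_k$ for the second branch and $Z_k=G_k$ for the third, so that $\bigcup_kZ_k$ is $W$ and $G$ respectively. Let $\Theta$ be as in~\eqref{eq:Kleene}. The branch guesses $k$ by a loop of increments, and then performs rounds $m=1,2,\dots$ of the following steps.
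\begin{itemize}
\item Choose $d_m\in\{0,1\}^n$ by taking one of $2^n$ \emph{reading transitions}. The guard contains $A_j=H\otimes A_j'$ if $d_{m,j}=0$, and $A_j=H\oplus A_j'$ if $d_{m,j}=1$.
\item Guess $f_m\in\N$ by a loop of increments.
\item Using only counters, and spending at least $m$ steps, record $d_m$ and $f_m$ and evaluate $\Theta(k,d_1,\dots,d_m,f_1,\dots,f_m)$. If it is false, stop in a state without outgoing transitions.
\end{itemize}
We add $\ominus E\le0$ to the guard of every transition of the branch, including the one that enters it. We also add $E=H\otimes E'$ to all these guards except those of the reading transitions, which leave $E'$ unconstrained.

\begin{claim}\label{cl:second}
The following hold for each of these two branches.
\begin{enumerate}
\item Every $\xi\in\bigcup_kZ_k$ has a run in the branch.
\item If a model $\I$ of $\KB_P$ starts in the branch, its profile lies in the closure of $Z_0\cup\dots\cup Z_{k_0}$ for some $k_0$.
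\item If such an $\I$ is witnessed, its profile lies in $\bigcup_kZ_k$, and $\I$ is not strongly witnessed.
\end{enumerate}
\end{claim}

\begin{pfclaim}
(1) Let $\xi=\val(d)\in Z_k$, and take $f$ as in~\eqref{eq:Kleene}. Follow the computation that guesses $k$, $d$ and $f$. After $m$ readings, let $(A_1,\dots,A_n)$ have the value $\val(d_{m+1},d_{m+2},\dots)$. This satisfies the reading guards, which say that $A_j=(d_{m,j}+A'_j)/2$. At index $i$ give $E$ the value $2^{i-i'}$, where $i'\ge i$ is the least index of a reading transition from $i$ on.

(2) Here a limit of paths need not be a run, because values of $E$ could tend to $0$. We show instead that the computation tolerates small errors. Let $\xi$ be the profile of $\I$. Fix $0<\eta\le\frac1{10}$, and put $\eta_i=2^{-i-1}\eta$. The function
\[
\ell(t)=-\log_2(-\log_2t)
\]
is an increasing homeomorphism from $(0,1)$ onto $\mathbb{R}$, with $\ell(\frac12)=0$ and $\ell(t^2)=\ell(t)-1$. We build an infinite path in the branch such that, for every $i$,
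\begin{enumerate}
\item[(a)] $|v_{i+1}(X)-v'_i(X)|\le\eta_i$ for every register $X$;
\item[(b)] $v_{i+1}(X)\in(0,1)$ and $|\ell(v_{i+1}(X))-\ell(v'_i(X))|\le\eta_i$, if $X$ is $H$ or a counter;
\item[(c)] $v_{i+1}(E)\ge\frac9{10}v'_i(E)$.
\end{enumerate}
For $X$ as in (b) we have $v'_0(X)=\frac12$. For $i\ge1$, the value $v'_i(X)$ is one of $v_i(X)$, $v_i(X)^2$, $\sqrt{v_i(X)}$ and $v_i(H)$, and so lies in $(0,1)$ by induction. Hence (a)--(c) hold whenever the error at step $i$ is small enough, and Lemma~\ref{lem:runs}(3) provides the path.

First we check that the counters work correctly. For a counter $N$ and $i\ge1$, let $\nu_i\in\mathbb{Z}$ be the number obtained by formally executing the resets, increments and decrements of $N$ in $\delta_0,\dots,\delta_{i-1}$. By induction, (b) and the guards give
\[
|\ell(v_i(H))|\le\sum_{l<i}\eta_l\le\eta,\qquad|\ell(v_i(N))-\nu_i|\le\sum_{l<i}\eta_l\le\eta .
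\]
If $\delta_i$ checks $N=0$, then $v_i(N)=v_i(H)$, so $|\nu_i|\le2\eta$ and $\nu_i=0$. If $\delta_i$ decrements $N$, then $v_i(H)\le v_i(N)^2$, so $-\eta\le\nu_i-1+\eta$ and $\nu_i\ge1$. Thus $\delta_0,\delta_1,\dots$ is a correct computation of the underlying nondeterministic counter machine.

Next we check that all rounds are completed. By (a), $|v_i(H)-\frac12|\le\eta$, and so $v_i(H)\le\frac35$. Each $v_i(E)$ is positive. If $\delta_i$ is not a reading transition, (c) gives
\[
v_{i+1}(E)\ge\tfrac9{10}\,v_i(E)/v_i(H)\ge\tfrac32\,v_i(E).
\]
Since degrees are at most $1$, there are infinitely many readings. So the computation determines $k$, $d$ and $f$ that pass all the tests $\Theta$, and $\zeta=\val(d)$ belongs to $Z_k$. Moreover the first reading has index at most
\[
k_0=\bigl\lfloor\log_{3/2}\bigl(1/E^\I(a^\I)\bigr)\bigr\rfloor .
\]
As $k$ is guessed before that reading, $k\le k_0$. The bound $k_0$ does not depend on $\eta$.

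Finally we compare $\xi$ with $\zeta$. Fix $j$, and let $y_m=v_i(A_j)$ and $y'_m=v'_i(A_j)$, where $i$ is the index of the $m$th reading. All other guards contain $A'_j=A_j$, so (a) gives $|\xi_j-y_1|\le\eta$ and $|y'_m-y_{m+1}|\le\eta$. The reading guard and $|v_i(H)-\frac12|\le\eta$ give $|y_m-(d_{m,j}+y'_m)/2|\le\eta$. Therefore
\[
\bigl|y_m-(d_{m,j}+y_{m+1})/2\bigr|\le2\eta\qquad\text{for all }m\ge1.
\]
Iterating, $|y_1-\zeta_j|\le2\eta(1+\frac12+\frac14+\cdots)=4\eta$, and so $|\xi_j-\zeta_j|\le5\eta$. Since $\eta$ can be arbitrarily small, (2) follows.

(3) In a witnessed model we can take a path with all errors $0$. The preceding argument then applies with $\eta=0$, and gives $\xi=\zeta\in Z_k$. Round $m$ doubles $E$ at least $m$ times in succession, so $E^\I$ takes a value in $(0,2^{-m}]$ for every $m$. By Proposition~\ref{prop:gap}, $\I$ is not strongly witnessed.
\end{pfclaim}

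\noindent\emph{The knowledge base.}
Let $B$ be a new concept name, not a register, and let $\KB$ be $\KB_P$ together with
\begin{enumerate}
\item[(K7)] $T_{\delta^{(3)}}\sqsubseteq(\neg\forall R.B)\sqcap(\neg\exists R.\neg B)$.
\end{enumerate}
Suppose that a model $\I$ of $\KB$ starts in the third branch. The second conjunct says that $B^\I(y)>0$ whenever $R^\I(a^\I,y)>0$. So all the degrees $R^\I(a^\I,y)\Rightarrow B^\I(y)$ are positive. The first conjunct says that their infimum is $0$. Hence $\I$ is not witnessed.

Together with Claim~\ref{cl:second}(3), this shows that strongly witnessed models of $\KB$ start in the first branch. So $\Fin(\KB)\subseteq F$ and $\SW(\KB)\subseteq S$ by Claim~\ref{cl:first}. Witnessed models start in one of the first two branches, so $\Wit(\KB)\subseteq S\cup W=W$. In each of the last two branches, $Z_k$ is contained in the closed set $G_k$. Hence Claims~\ref{cl:first}(2) and~\ref{cl:second}(2) give $\All(\KB)\subseteq S\cup G=G$.

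For the reverse inclusions, apply Lemma~\ref{lem:runs}(1) to the runs given by the two claims. Runs in the first two branches yield functional models in which $T_{\delta^{(3)}}$ is $0$, so that (K7) holds. This gives $F\subseteq\Fin(\KB)$ and $W\subseteq\Wit(\KB)$, and with Corollary~\ref{cor:sw} it gives $S\subseteq\SW(\KB)$. For $\xi\in G$, take the model on $\N$ of a run on $\xi$ in the third branch. Replace the element $1$ by copies $1_1,1_2,\dots$, each with an $R$-edge of degree $1$ from $0$ and one to $2$. Give $B$ the value $1/m$ at $1_m$. Concepts not containing $B$ keep their values. The right-hand side of (K7) has the value $1$ at $0$, which is the only element where $T_{\delta^{(3)}}$ is nonzero. Hence $\xi\in\All(\KB)$.

The whole construction is effective in the given indices.
\end{pf}

\section{Discussion}\label{sec:discussion}

We close with three remarks, on the vocabulary of the KBs, on the degrees that they can force, and on algorithms.

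First, our KBs use many auxiliary concept names, whereas $\KB_2$ uses none. They can all be eliminated. Call a KB \emph{plain} if its only individual and role names are $a$ and $R$, it has no role assertions, its GCIs have degree $1$, and its concept assertions have degree $\frac12$ or $1$. Let $\I_0$ be the one-element interpretation in which $R$ is $1$ and all concept names are $0$. The KBs built in Theorems~\ref{thm:Luk} and~\ref{thm:Prod} are plain, and their GCIs hold in $\I_0$.

\begin{lemma}\label{lem:vocab}
Under either semantics, let $n\ge1$ and let $\KB$ be a plain KB whose GCIs hold in $\I_0$. One can compute a plain KB $\KB^*$, with no concept names besides $A_1,\dots,A_n$, such that:
\begin{enumerate}
\item each spectrum of $\KB^*$ is contained in the corresponding spectrum of $\KB$;
\item if $\I$ is a model of $\KB$ in which $R$ is $\{0,1\}$-valued and every element has an $R$-successor, then $\KB^*$ has a model with the same profile, which is finite, functional or $V_\varepsilon$-valued whenever $\I$ is.
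\end{enumerate}
\end{lemma}

\begin{pf}
Let $X_1,\dots,X_m$ be the other concept names of $\KB$, and let $L=2m+5$. Write $\exists R^i$ and $\forall R^i$ for $i$ nested quantifiers. Put
\[
M=\exists R^2.(A_1\sqcap\exists R.A_1),\qquad A_j^*=M\sqcap A_j,\qquad X_j^*=M\sqcap\exists R^{2j+3}.A_1 .
\]
Let ${}^*$ commute with the propositional constructors, and put $(\exists R.C)^*=\exists R^L.C^*$ and $(\forall R.C)^*=\forall R^L.C^*$. Translate all remaining concept names to $\bot$. Translate existential and universal restrictions over other roles to $\bot$ and $\top$ respectively. Let $\KB^*$ consist of the translated axioms and $\langle a:M\ge1\rangle$.

(1) Given a model $\J$ of $\KB^*$, define $\I$ with the same domain and individuals. Put $X^\I=(X^*)^\J$ for each concept name $X$, and
\[
R^\I(x,y)=\sup\{R^\J(z_0,z_1)\otimes\dots\otimes R^\J(z_{L-1},z_L): z_0=x,\ z_L=y\}.
\]
The t-norm distributes over suprema. The implication turns suprema in its first argument into infima, preserves infima in its second, and satisfies $((r\otimes s)\Rightarrow t)=(r\Rightarrow(s\Rightarrow t))$. By induction, $C^\I=(C^*)^\J$ for every $C$. So $\I$ is a model of $\KB$, and it has the same profile because $M^\J(a^\J)=1$. The end of a chain of $L$ successive witnesses in $\J$ is a witness in $\I$, and a witness for $C^*\sqsubseteq D^*$ is one for $C\sqsubseteq D$. Hence $\I$ is finite, strongly witnessed or witnessed whenever $\J$ is.

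(2) Let $\J$ have the domain $\Delta^\I\times\{0,\dots,L-1\}$, with $a^\J=(a^\I,0)$. Put $R$-edges of degree $1$ from $(x,i)$ to $(x,i+1)$, and from $(x,L-1)$ to $(y,0)$ whenever $R^\I(x,y)=1$. Along $(x,0),\dots,(x,L-1)$, give $A_1$ the values
\[
A_1^\I(x),\ 0,\ 1,\ 1,\ 0,\ X_1^\I(x),\ 0,\ X_2^\I(x),\ 0,\ \dots,\ X_m^\I(x),\ 0 .
\]
For $j\ge2$, give $A_j$ the value $A_j^\I(x)$ at $(x,0)$, and $0$ elsewhere. Consecutive nonzero values of $A_1$ occur only at positions $2$ and $3$. So $M$ is $1$ at position $0$, and is $0$ at all other positions. Also, $L$ steps lead from $(x,i)$ exactly to the elements $(y,i)$ with $R^\I(x,y)=1$, and there is at least one of these. By induction, $C^*$ has the value $C^\I(x)$ at $(x,0)$, for every $C\in\Gamma(\KB)$. At every other element it has the value of $C$ in $\I_0$. Hence $\J$ is as required.
\end{pf}

\begin{theorem}\label{thm:vocab}
For $n\ge1$, the KBs in Theorems~\ref{thm:Luk} and~\ref{thm:Prod} can be taken plain and with no concept names besides $A_1,\dots,A_n$.
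\end{theorem}

\begin{pf}
In those proofs, every point of a spectrum was obtained from a model to which Lemma~\ref{lem:vocab}(2) applies. That model was finite for $\Fin$, functional for $\Wit$, and, in the Product case, $V_\varepsilon$-valued for $\SW$. By Lemmas~\ref{lem:vocab} and~\ref{lem:compact}(1), $\KB^*$ has the same four spectra as $\KB$.
\end{pf}

Second, the infinite models given for $\KB_2$ in~\cite{BBS} are very regular, with rational or algebraic degrees. One might hope that some class of effectively presented models could take the place of the finite ones. This already fails for plain KBs with a single concept name $A$, which we call \emph{small}. Note that $\KB_2$ is small.

\begin{corollary}\label{cor:degrees}
Let $n=1$ and $A_1=A$.
\begin{enumerate}
\item Under either semantics, there is a small KB which has a strongly witnessed model, and in all of whose models $A(a)$ is a non-computable real.
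\item Under Product semantics, there is a small KB which has a witnessed model, and in all of whose models $A(a)$ is not hyperarithmetical.
\item Let $r\in[0,1]$. Under either semantics, $\SW(\KB)=\{r\}$ for some $\KB$ iff $r$ is computable. Under Product semantics, $\Wit(\KB)=\{r\}$ for some $\KB$ iff $r$ is hyperarithmetical, and the same holds for $\All$. In all cases $\KB$ can be taken small.
\end{enumerate}
\end{corollary}

\begin{pf}
We apply Theorems~\ref{thm:Luk}, \ref{thm:Prod} and~\ref{thm:vocab}, with $F=\emptyset$, to some standard sets.

(1) Whenever the $e$th partial computable function ($e\ge0$) returns a rational on input $e+4$, remove from $[0,1]$ the open interval of radius $2^{-e-3}$ around that rational. The total length removed is at most $\frac12$, and every computable real is removed. Take the remaining nonempty $\Pi^0_1$ set as $S$, and in the Product case also as $W$ and $G$.

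(2) There are disjoint $\Pi^1_1$ sets $Y,Y'\subseteq\N$ which no hyperarithmetical set separates~\cite[Section~4B]{Moschovakis}. The reals $\sum_{i\in Z}2\cdot3^{-i-1}$ with $Y\subseteq Z\subseteq\N\setminus Y'$ form a nonempty closed $\Sigma^1_1$ set without hyperarithmetical points. Take it as $W$ and $G$, with $S=\emptyset$.

(3) A $\Sigma^0_2$ singleton is $\Pi^0_1$, and $\{r\}\subseteq[0,1]$ is $\Pi^0_1$ iff $r$ is computable. The set $\{r\}$ is closed, and it is $\Sigma^1_1$ iff the cut of $r$ is both $\Sigma^1_1$ and $\Pi^1_1$, that is, iff $r$ is hyperarithmetical.
\end{pf}

Third, \cite{BBS} ends by asking about decidability. The case $n=0$ of our theorems gives the exact complexity of each version of satisfiability for the language of that paper. Lower bounds at the levels $\Sigma^0_1$ and $\Pi^0_1$ are of the kind obtained in the work cited in Section~\ref{sec:intro}. The main additions are the levels $\Sigma^0_2$ and $\Sigma^1_1$.

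\begin{corollary}\label{cor:complexity}
KB satisfiability is many-one complete for the following classes.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & finite & strongly witnessed & witnessed & arbitrary\\
\hline\hline
{\L}ukasiewicz & $\Sigma^0_1$ & $\Pi^0_1$ & $\Pi^0_1$ & $\Pi^0_1$\\
Product & $\Sigma^0_1$ & $\Sigma^0_2$ & $\Sigma^1_1$ & $\Sigma^1_1$\\
\hline
\end{tabular}
\end{center}
Under either semantics, no decidable set separates the KBs with a finite model from the KBs with no model. The lower bounds and the inseparability already hold for small KBs without $\sqcup$.
\end{corollary}

\begin{pf}
Take $n=0$. The upper bounds follow from the effective passage from KBs to indices. For $Y\subseteq\N$, let $Y_e$ be the one-point cube if $e\in Y$, and $\emptyset$ otherwise. If $Y$ is $\Sigma^0_1$, the $Y_e$ are uniformly effectively polyhedral. If $Y$ is $\Pi^0_1$, $\Sigma^0_2$ or $\Sigma^1_1$, they are uniformly in the class of the same name. They are always closed. For a lower bound, take a complete set $Y$ and apply Theorem~\ref{thm:Luk} or~\ref{thm:Prod}. Use $Y_e$ as the relevant set of the chain, $\emptyset$ as the earlier sets, and the whole cube as the later ones. For inseparability, take disjoint, recursively inseparable $\Sigma^0_1$ sets $Y$ and $Y'$. Let $F=Y_e$, and let all the other sets be the complement of $Y'_e$.

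For $n=0$ the programs need no real registers, and their reading transitions contain no equations for the $A_j$. So $\sqcup$ does not occur. Now apply Lemma~\ref{lem:vocab} with $n=1$ and a new name as $A_1$. The resulting KB is small and has no $\sqcup$. As in Theorem~\ref{thm:vocab}, all four kinds of satisfiability are preserved.
\end{pf}

These corollaries limit the possible repairs of the tableau algorithms examined in~\cite{BBS}. Under either semantics, a procedure that produces models with computable degrees must fail on some satisfiable KB, even if the models may be infinite. Under {\L}ukasiewicz semantics the unsatisfiable KBs can at least be enumerated. Under Product semantics, for each of the three classes of possibly infinite models, neither the satisfiable nor the unsatisfiable KBs can be enumerated. Our KBs contain just one upper bound, the one in (K1). It is essential in the Product case, since without upper bounds witnessed satisfiability reduces to classical reasoning~\cite{BDP}.

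We have not determined the spectra for other continuous t-norms, or for Product $\ALC$ extended with an involutive negation. We leave these cases for future work.

\end{document}
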